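# On the Decidability and Width of Graphs with Integer Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite graphs in which any number of designated vertices impose an integer linear program (ILP) on the numbers of their incident edges of each label. We determine the MSO-definable classes of such graphs on which one can decide whether some labelling satisfies both a given MSO sentence and a given ILP. They are the classes that have bounded tree-width and exclude long chains of highly connected constraint vertices. On each of these classes, every model can be exchanged for one with the same label counts whose union with suitable solution graphs of its constraints has computably bounded path-width. We also determine when no exchange is needed, that is, when every model can be given solution graphs within bounded tree-width. This requires excluding one more structure, a large binary tree attached to a constraint vertex. The results apply to automata that have behaviour graphs of bounded tree-width and integer counters with zero tests.

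## 1 Introduction

Madhusudan and Parlato [19] explained many decidability results for automata with stacks and queues by a single argument. A run is drawn as a *behaviour graph*, in which the step that stores a symbol is joined to the step that retrieves it. For the automata in question, these graphs are definable in monadic second-order logic (MSO) and have bounded tree-width. Emptiness then reduces to a decidable satisfiability problem. Seese's theorem [24] provides a converse: MSO with edge quantifiers is decidable only on classes of bounded tree-width.

Enea, Habermehl, Inverso and Parlato [4] brought integer linear programming under the same principle. They write a solution in unary and certify each equation by matching its positive terms with its negative terms. They prove that every solution of an instance with $n$ variables has such a *solution graph* of path-width at most $2n$. They ask how far the principle extends, and suggest that superimposing solution graphs on behaviour graphs could cover automata that also count.

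There are two difficulties. The union of two graphs of small width can have large width. Moreover, a run may involve unboundedly many equations, for instance one for each zero test, and two counters with zero tests already simulate Turing machines. The known decidable cases prescribe how the equations are arranged. Here we characterise the arrangements for which decidability holds, and show that the suggestion of [4] works for all of them.

We describe an arrangement by a *pattern*, a graph with a distinguished independent set of *constraint vertices*. An edge labelling satisfies an ILP instance if, at every constraint vertex, the numbers of incident edges of each label form a solution. The *feasibility problem* of a class of patterns asks whether some labelling of some member satisfies a given MSO sentence and a given ILP instance. The instance is imposed alongside the sentence, not under its quantifiers. Ordinary ILP feasibility is the case of stars with a trivial sentence.

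Our **first contribution** is the counterpart of Seese's theorem for this problem. An MSO-definable class of patterns has a decidable feasibility problem if and only if it has bounded tree-width and excludes a *chain* (Theorem 6). A chain is a long series of constraint vertices, each joined to the next by many paths that meet only in constraint vertices. The main step is a structure theorem (Theorem 5). It gives every such pattern a tree-decomposition of bounded width in which the constraints are nested like the scopes of variables in a program. Thus nesting, which earlier work assumes, is forced by decidability.

Our **second contribution** is that the tree-width principle accounts for every one of these decidable classes. From the sentence and the instance one can compute a number $p$ with the following property. Every vector of label counts realised by a model is realised by a model whose union with suitable solution graphs has path-width at most $p$ (Theorem 6).

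Our **third contribution** concerns the stronger requirement that *every* model can be given solution graphs within bounded tree-width. For an arbitrary class of patterns, this holds if and only if the class has bounded tree-width, excludes a chain, and excludes an *apex tree* (Theorem 7). For a fixed class, the bound then depends only on the number of equations in the instance. In particular, global linear constraints can always be added to a class of graphs within bounded tree-width exactly when that class has bounded path-width.

***Organization of the paper.*** Sec. 2 collects definitions and the results we use. Sec. 3 introduces patterns and chains, and Sec. 4 proves undecidability. The structure theorem is in Sec. 5 and the path-width bound in Sec. 6. Sec. 7 treats the stronger requirement. Sec. 8 applies the results to automata, and Sec. 9 lists open questions.

***Related Work.*** MSO with outermost global cardinality constraints is decidable on words and trees [13] and on structures of bounded tree-width [15, 9]. Constraints on the children of each node of a tree are treated in [25]. Nested counting is decidable in certain graph groups [18], in stacked counter automata [28], and in integer counter systems with nested zero tests [8]. Once a nested decomposition is given, our decidability result is close in spirit to these three. The closest dichotomy is that of Lohrey and Steinberg [18], which classifies graph groups rather than classes of behaviours. Local cardinality constraints have also been studied for model checking [27, 14], and for two-variable logic without width restrictions [1].

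Paths with multiplied edges, the simplest chains, are among the obstructions to tree-partition-width [3]; see [12] for related parameters. Our classes are more permissive, since they allow fans and stars with multiplied edges. Necklace splitting, which we use in Sec. 7, was applied to counting in words in [10, 5]. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

We write $[i,j]$ for an interval of integers or of reals, according to context. All graphs and structures are finite. $N(X)$ is the set of neighbours of $X$ outside $X$, and $N[X]=X\cup N(X)$.

**Tree/path-width:** A *tree-decomposition* of a graph assigns a *bag* of vertices to each node of a tree. Every edge lies in a bag, and the nodes whose bags contain a vertex $v$ form a non-empty subtree $T_v$. The *tree-width* is the least possible size of a largest bag, minus one. The *path-width* is obtained by requiring the tree to be a path. The width of a relational structure is that of its Gaifman graph.

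A *separation* is a pair $(X,Y)$ of sets covering the vertices, with no edge between $X\setminus Y$ and $Y\setminus X$. Its *order* is $|X\cap Y|$. We use two standard facts about a graph of tree-width at most $k$ and a vertex set $W$. One can delete at most $k+1$ vertices so that every component contains at most half of $W$. There is also a separation of order at most $k+1$ in which $X\setminus Y$ and $Y\setminus X$ each contain at most two thirds of $W$.

**Satisfiability of MSO:** MSO quantifies over elements and sets of elements. On graphs, $\mathrm{MSO}_2$ also quantifies over sets of edges.

**Theorem 1** (Courcelle [2], Seese [24]). *Given $p$ and an MSO sentence over a finite relational signature, one can decide whether the sentence has a model of tree-width at most $p$.*

**Theorem 2** (Seese [24]). *A class of graphs on which satisfiability of $\mathrm{MSO}_2$ is decidable has bounded tree-width.*

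**ILP and solution graphs:** An *ILP instance* $I$ is a system $A\vec x=\vec b$ of $m$ equations in $n$ variables, with integer coefficients $a_{j,i}$, to be solved in $\mathbb N^n$. Put $a_{j,0}=-b_j$. Take one vertex labelled $0$ and any number of vertices with labels in $[1,n]$. For each $j$, give every vertex labelled $i$ exactly $|a_{j,i}|$ *$j$-stubs*, with the sign of $a_{j,i}$.

A *solution graph* [4] is obtained by choosing, for each $j$, a perfect matching between the positive and the negative $j$-stubs. Each matched pair becomes an edge labelled $j$. Such matchings exist exactly when the numbers of vertices labelled $1,\dots,n$ solve $I$.

**Tools for Sec. 7:** A vertex set $U$ of a graph $G$ is *$p$-flat* if $G[U]$ has a path-decomposition with bags of size at most $p$ such that, for every component $D$ of $G-U$, some bag contains $N(D)$. A minor model is *$Y$-rooted* if each of its branch sets meets $Y$.

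**Theorem 3** (Hodor, La, Micek and Rambaud [11]). *If $G$ has no $Y$-rooted model of a forest with $q\ge1$ vertices, then $Y$ is contained in a $2q$-flat set.*

**Theorem 4** (Stromquist and Woodall [26]). *Given $\ell$ finite non-atomic measures on an interval and $\alpha\in[0,1]$, some union of at most $\ell$ subintervals carries exactly the fraction $\alpha$ of each measure.*

## 3 Graph representation for local constraints

To say that certain positions of a behaviour are counted together, we join them to a new vertex. The edge labels record what each position contributes.

**Definition 1.** A *pattern* is a simple graph $P$ with an independent set $C(P)$ of *constraint vertices*. Its other vertices are *ordinary*. A *labelling* $H$ of $P$ gives each edge a label in $[1,n]$ and each vertex a label from a finite alphabet. The *Parikh vector* of $H$ counts the edges and vertices of each label. $H$ *satisfies* $I$ if, at every constraint vertex, the numbers of incident edges labelled $1,\dots,n$ solve $I$.

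The *feasibility problem* of a class $\mathcal P$ of patterns takes an MSO sentence $\varphi$ and an instance $I$. It asks whether some labelling of a member of $\mathcal P$ satisfies both.

**Definition 2.** A *solution graph at* a constraint vertex $c$ is a solution graph on $N[c]$ in which $c$ has label $0$ and each neighbour $x$ has the label of the edge $cx$. A *partial completion* of $H$ consists of $H$ and solution graphs at some constraint vertices. The remaining constraint vertices are *pending*. A *completion* has no pending vertex.

We regard a partial completion as a relational structure. A unary relation marks the pending vertices. A relation $M_{j,\mu}(c,x,y)$ says that the solution graph at $c$ has exactly $\mu\geq1$ edges labelled $j$ between $x$ and $y$. Here $\mu$ is bounded by the largest $|a_{j,i}|$. The Gaifman graph is the union of the pattern and the solution graphs.

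**Proposition 1.** *$H$ satisfies $I$ if and only if it has a completion. The partial completions are defined by a first-order sentence computable from $I$.*

*Proof.* The first claim follows from the definition of solution graphs. For the second, as in [4], one states that edges join stubs of opposite signs and that each vertex has its prescribed, bounded, degree. ∎

Bounded tree-width alone does not stop constraints from computing.

**Example 1.** Take constraint vertices $c_0,\dots,c_\ell$, and add $s_i$ ordinary vertices adjacent to $c_{i-1}$ and $c_i$. This pattern has path-width at most $2$. If the edges on the left of $c_i$ have coefficient $3$ and those on its right have coefficient $-2$, a homogeneous equation forces $s_{i+1}=3s_i/2$. An unbounded integer is passed along the pattern and modified at each step.

**Definition 3.** For $k\ge2$, a *$k$-chain* consists of distinct constraint vertices $c_0,\dots,c_k$, the *joints*, and subgraphs $L_1,\dots,L_k$, the *links*, such that:

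1. $L_i$ is the union of $k$ paths from $c_{i-1}$ to $c_i$, no two of which share an ordinary vertex;
2. $L_i$ and $L_{i+1}$ share only $c_i$, and non-consecutive links are disjoint.

We write $\mathcal T_k$ for the class of patterns of tree-width at most $k$ without a $k$-chain.

The paths of a link may share constraint vertices. They share no edge, because every edge has an ordinary end.

**Proposition 2.** *$\mathcal T_k$ is defined by an MSO sentence computable from $k$.*

*Proof.* A chain is described by its joints and $k^2$ connected vertex sets. Tree-width at most $k$ is characterised by finitely many excluded minors, which are computable by the size bound of [17]. ∎

## 4 Undecidability

Let $I_0$ be the single equation
$$x_1+2x_2+3x_3=x_4+2x_5+3x_6$$
in twelve variables, six of which have coefficient $0$.

**Lemma 1.** *If a class $\mathcal P$ of patterns is contained in no $\mathcal T_k$, then its feasibility problem is undecidable, even for the fixed instance $I_0$.*

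*Proof.* Suppose first that $\mathcal P$ has unbounded tree-width. Let $\mathcal S$ consist of the subgraphs of its members that have maximum degree at most $3$ and no isolated vertex. By the grid theorem [22], $\mathcal S$ has unbounded tree-width.

A member of $\mathcal S$ can be specified with the six labels of coefficient $0$. Five of them properly colour its edges, and the sixth marks all other edges. A set of edges of one colour is determined by its set of ends. Hence $\mathrm{MSO}_2$ satisfiability on $\mathcal S$ reduces to feasibility, and Theorem 2 applies.

Suppose now that $\mathcal P$ contains $k$-chains for every $k$.

*The machines.* Consider machines with a finite control and one register holding a positive integer. An instruction has parameters $p,q\in[1,3]$ and $r,r'\in[0,2]$. It may replace $x$ by $x'$ when
$$x\ge r,\qquad x'\ge r',\qquad p(x-r)=q(x'-r'). \tag{1}$$
Following Minsky [20], store two counters $i,j$ as $5\cdot2^i3^j$. An increment or decrement is a single instruction. To test that $\pi\in\{2,3\}$ does not divide $x$, guess $r\in[1,\pi-1]$, pass to $(x-r)/\pi\ge1$, and reverse this step. So it is undecidable whether such a machine can reach its halting state from the value $5$.

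*The sentence.* Name the labels of $x_1,x_2,x_3$ as $\mathit{in}_1,\mathit{in}_2,\mathit{in}_3$, and those of $x_4,x_5,x_6$ as $\mathit{out}_1,\mathit{out}_2,\mathit{out}_3$. We use four labels of coefficient $0$, called $\mathit{in}_0$, $\mathit{out}_0$, *inner* and *idle*. An edge is *active* if it is not idle.

The sentence requires that active edges at constraint vertices be in- or out-edges, and that other active edges be inner. Each ordinary vertex must have zero or two active edges. Following active edges from a constraint vertex through ordinary vertices then leads to a constraint vertex. Each such *wire* must have an out-edge at one end and an in-edge at the other. The wires form a directed multigraph on the constraint vertices.

The sentence also asserts that there is a set $J$ of constraint vertices, consisting of a start vertex, an end vertex and vertices assigned to instructions, such that:

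- all active edges at constraint vertices outside $J$ are labelled $\mathit{in}_1$ or $\mathit{out}_1$;
- the pairs $(u,v)\in J^2$ joined by a non-empty directed walk with no inner vertex in $J$ are exactly the arcs of one directed path through $J$, from the start to the end;
- the instructions along this path lead from the initial control state to the halting state;
- the start has exactly five active edges, all labelled $\mathit{out}_0$, and all active edges at the end are labelled $\mathit{in}_0$;
- a vertex with parameters $p,q,r,r'$ has exactly $r$ edges labelled $\mathit{in}_0$ and $r'$ labelled $\mathit{out}_0$, and its other active edges are labelled $\mathit{in}_p$ or $\mathit{out}_q$.

These conditions are expressible in MSO, since reachability is.

*Correctness.* In a model satisfying $I_0$, each constraint vertex outside $J$ has equal in- and out-degree. So the wires decompose into walks between consecutive members of $J$ and closed walks avoiding $J$. The out-degree of each member of $J$ therefore equals the in-degree of the next. At an instruction vertex, $I_0$ is equation (1). The degrees thus describe a halting run.

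Conversely, let $z_1=5,z_2,\dots,z_\ell$ be the values of a halting run. Take a $k$-chain with $k\ge\max(\ell,z_1,\dots,z_\ell)$. For $i\le\ell$, activate $z_i$ paths of $L_i$, directed from $c_{i-1}$ to $c_i$. Put $J=\{c_0,\dots,c_\ell\}$ and label the edges as the conditions prescribe. A directed walk leaving $c_{i-1}$ stays in $L_i$ until it reaches $c_i$, so the sentence and $I_0$ both hold. ∎

## 5 Scoped decompositions

**Definition 4.** A tree-decomposition of a pattern is *scoped* if, for any two constraint vertices $c,c'$, the subtrees $T_c$ and $T_{c'}$ are disjoint or one contains the other.

We show that the members of $\mathcal T_k$ have scoped decompositions of bounded width. The absence of chains is used through the following lemma.

**Lemma 2.** *Let $P$ have no $k$-chain, and let $X,Y$ be vertex sets. Let $\Sigma_0,\dots,\Sigma_k$ be sets of at most $p$ vertices, each meeting every path from $X$ to $Y$. Suppose that no constraint vertex lies in two of them. Then some set of fewer than $kp^{k+1}$ ordinary vertices meets every path from $X$ to $Y$.*

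*Proof.* Every such path contains an ordinary vertex, since a one-vertex path lies in all the $\Sigma_i$. Give ordinary vertices capacity $1$ and constraint vertices infinite capacity. If the claim fails, the max-flow min-cut theorem gives $kp^{k+1}$ paths from $X$ to $Y$, no two sharing an ordinary vertex.

Choose them with the least total number of edges, and direct them from $X$ to $Y$. Their union is acyclic. Otherwise we could cancel a directed cycle and decompose the remaining flow into paths with fewer edges.

On each path, choose a vertex of each $\Sigma_i$. Some $k$ paths make the same choices. The chosen vertices are shared, so they are constraint vertices, and hence distinct. List them in topological order as $c_0,\dots,c_k$. The segments of the $k$ paths between $c_{i-1}$ and $c_i$ lie between these two vertices in the topological order. They therefore form the links of a $k$-chain, a contradiction. ∎

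A *reduct* of a pattern is obtained by repeatedly deleting a vertex, or contracting a connected set to a new *ordinary* vertex. A reduct inherits any tree-decomposition, with bags that are no larger and with the same subtrees for the surviving constraint vertices. It also inherits the absence of a $k$-chain: a contracted vertex lies on at most one path of a chain, and that path can be rerouted through the contracted set.

Put $K=k(k+1)^{k+1}$. Two constraint vertices are *inseparable* in a pattern if no set of fewer than $K$ ordinary vertices separates them. The next proof uses the uncrossing argument of Gomory and Hu [6].

**Lemma 3.** *Every pattern $P$ has a finite family of reducts, called its pieces, such that:*

1. *any two constraint vertices of the same piece are inseparable in $P$;*
2. *if every piece has a scoped decomposition with bags of size at most $f$, then $P$ has one with bags of size at most $Kf$.*

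*Proof.* We split $P$ repeatedly. At each stage we handle a reduct $Q$ in which some ordinary vertices are *hubs*. The other ordinary vertices are *plain*. We maintain two invariants:

- (H1) Every hub has fewer than $K$ neighbours, all plain.
- (H2) If two constraint vertices of $Q$ are not inseparable in $P$, then fewer than $K$ plain vertices separate them in $Q$.

Both hold for $P$ with no hubs. A *good decomposition* for $Q$ is a scoped decomposition of $Q$ minus its hubs, with bags of size at most $Kf$, in which the neighbourhood of every hub lies in a bag.

If no two constraint vertices of $Q$ are separated by fewer than $K$ plain vertices, we declare $Q$ a piece. Claim 1 follows from (H2). A scoped decomposition of $Q$ with bags of size at most $f$ becomes good when each hub is replaced, in every bag, by its neighbours. By (H1), this does not change the subtrees of constraint vertices.

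Otherwise, let $c,c'$ be two constraint vertices that are so separated. Take a separation $(X,Y)$ of least order such that $c\in X\setminus Y$, $c'\in Y\setminus X$, and $Z=X\cap Y$ consists of plain vertices. Let $Q_Y$ be $Q[Y]$ with a new hub whose neighbourhood is $Z$, and define $Q_X$ symmetrically.

By minimality, every vertex of $Z$ has a neighbour in the component of $Q-Z$ containing $c$. Contracting this component and deleting the rest of $X\setminus Y$ shows that $Q_Y$ is a reduct. It satisfies (H1).

For (H2), let $u,v$ be constraint vertices of $Q_Y$ that are not inseparable in $P$. Then $Q$ has a separation $(X',Y')$ of order less than $K$, with $X'\cap Y'$ plain, $u\in X'\setminus Y'$ and $v\in Y'\setminus X'$. After exchanging names if necessary, $c\in X'\setminus Y'$. Consider the separations
$$(X\cap X',\;Y\cup Y')\qquad\text{and}\qquad(X\cup X',\;Y\cap Y').$$
Their separators are plain, and their orders add up to $|Z|+|X'\cap Y'|$. The first separates $c$ from $c'$, so it has order at least $|Z|$. The second therefore has order less than $K$, and it separates $u$ from $v$. Its first side contains $Z$. Restricting it to $Y$ and adding the new hub to that side gives the required separation of $Q_Y$. The case of $Q_X$ is symmetric.

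Both $Q_X$ and $Q_Y$ have fewer constraint vertices than $Q$, so the process terminates. Given good decompositions for them, join a bag containing $Z$ in one to a bag containing $Z$ in the other. No constraint vertex occurs in both, so the result is good for $Q$. ∎

**Theorem 5.** *Every pattern in $\mathcal T_k$ has a scoped decomposition with bags of size at most $(k+1)(2K)^{d}$, where $d=(k+1)^{2k}$. Conversely, a pattern that has a scoped decomposition with bags of size at most $w$ belongs to $\mathcal T_k$ for $k=2^{w+2}$.*

*Proof.* We alternate between passing to a piece and deleting one constraint vertex. The bound on the number of rounds adapts the strategy of [16] for the splitter game of [7].

Fix a rooted tree-decomposition of $P\in\mathcal T_k$ of width at most $k$. Let $\Gamma$ be the graph on $C(P)$ in which two vertices are adjacent if they share a bag. Order $C(P)$ by the depth of the top node of $T_c$, breaking ties arbitrarily. All smaller $\Gamma$-neighbours of $c$ lie in the top bag of $T_c$. Hence they form a clique of size at most $k$.

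*Inseparable vertices are close.* Let $u,v$ be inseparable in a reduct $Q$. We claim that their distance in $\Gamma[C(Q)]$ is at most $2k$.

In the inherited decomposition, take the tree path from a bag containing $u$ to a bag containing $v$. Each of its bags meets every path from $u$ to $v$, and so does each intersection of consecutive bags. Since $K>k+1$, consecutive bags share a constraint vertex.

For each of these bags, let $\delta$ be the least distance in $\Gamma[C(Q)]$ from $u$ to one of its constraint vertices. All its constraint vertices are then at distance $\delta$ or $\delta+1$. Along the path, $\delta$ starts at $0$ and changes by at most one at each step. If $v$ were at distance more than $2k$, there would be bags with $\delta=0,2,\dots,2k$. No two of them share a constraint vertex, so Lemma 2 would separate $u$ from $v$. This proves the claim.

*The number of rounds.* Put $P_0=P$. Obtain $P_{i+1}$ by choosing any piece of $P_i$ and deleting its least constraint vertex, if it has one. We claim that $P_d$ has no constraint vertex.

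Suppose that $u\in C(P_d)$. For $i\in[0,d]$, let $s_i$ be the least vertex in the ball of radius $2k$ around $u$ in $\Gamma[C(P_i)]$. For $i<d$, this ball contains all constraint vertices of the piece chosen in $P_i$. So $s_i$ is either outside that piece or is its least constraint vertex. In both cases $s_i\notin C(P_{i+1})$. Thus $s_0,\dots,s_d$ are distinct.

A shortest path from $u$ to $s_i$ in $\Gamma[C(P_i)]$ is induced, and $s_i$ is its least vertex. No inner vertex exceeds both its neighbours on the path, since they would then be adjacent. The path is therefore decreasing. But at most $1+k+\dots+k^{2k}\le d$ vertices can be reached from $u$ by decreasing paths of length at most $2k$. This is a contradiction.

*The decomposition.* Every possible $P_d$ has a scoped decomposition with bags of size at most $k+1$. Suppose that every possible $P_{i+1}$ has one with bags of size at most $f$. Adding the deleted vertex to all bags gives scoped decompositions of the pieces of $P_i$. By Lemma 3, $P_i$ has one with bags of size at most $K(f+1)\le2Kf$. The first statement follows.

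*The converse.* Suppose there is a $2^{w+2}$-chain. Choose a constraint vertex $c$ whose subtree is maximal among those containing the subtree of the first joint. Two bags joined by a tree edge leaving $T_c$ share only ordinary vertices, at most $w$ of them. These cannot separate two joints. So $T_c$ contains the subtrees of all the joints.

If the chain has $\ell$ links, deleting $c$ leaves at least $(\ell-2)/2$ consecutive links intact. Repeating the argument on these links yields $w+1$ distinct constraint vertices whose subtrees all contain that of one joint. They share a bag, a contradiction. ∎

## 6 Bounded path-width

We now replace constraints by solution graphs, starting with the innermost ones. Before doing so, we rearrange their scopes into repeated loops. We then traverse all the loops at proportional speeds, which is the idea behind the path-width bound of [4].

Fix $\varphi$ and $I$. A *candidate* is a partial completion of a labelled pattern satisfying $\varphi$ and $I$. A *$(w,d)$-decomposition* of a candidate is a tree-decomposition with three properties. Its bags have size at most $w$. Each bag has at most $d$ pending vertices. The subtrees of pending vertices are pairwise nested or disjoint.

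**Lemma 4.** *From $\varphi,I,w,d$ one can compute $w'$ such that the following holds for every candidate with a $(w,d)$-decomposition.*

1. *If $d\ge1$, some candidate with the same Parikh vector has a $(w',d-1)$-decomposition.*
2. *If $d=0$, some candidate with the same Parikh vector has no pending vertex and has path-width at most $w'$.*

*Proof.* *Codes.* Root the decomposition and make it binary by duplicating bags. Order the pending vertices of each bag by decreasing subtree, breaking ties by a fixed global order. A pending vertex has the same position in every bag containing it. We call this position its *level*.

Assign a *slot* in $[1,d+w]$ to each vertex, so that the vertices of a bag have distinct slots. Pending vertices receive their levels, and other vertices receive slots above $d$. Label each node with:

- the slots occupied in its bag;
- the *shared* slots, which hold the same vertex as in the parent;
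- a list of facts, written in terms of slots.

Here a fact is a labelled edge or a tuple of one of the other relations. Each fact is listed at exactly one node.

Call a binary tree with such labels a *code* if it describes a structure in this way, with at most $w$ occupied slots per node, no fact listed twice, and exactly the pending vertices in slots at most $d$. We also require that, at each node, the occupied slots and the shared slots each meet $[1,d]$ in an initial segment. Our tree is a code. Conversely, the last requirement ensures that every code describes a $(w,d)$-decomposition.

By Proposition 1 and the standard translation of MSO into tree automata [2], we can compute an automaton accepting exactly the codes of partial completions that satisfy $\varphi$. Let it have $s$ states, and let the state of a node determine its shared slots. Fix an accepting run on our code.

*Regions.* If $d\ge1$, a *region* is the subtree of a pending vertex of level $d$. If $d=0$, the whole tree is the only region. Regions are disjoint, and we treat them independently. When a node of a region is moved, any subtree hanging from it outside the region moves with it.

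A *loop* of a region $R$ is given by two nodes $t,t'$ of $R$ with the same state, where $t'$ is a proper descendant of $t$. It consists of the nodes of $R$ in the subtree of $t$ but not in that of $t'$. Cutting out a loop preserves acceptance. So does inserting it directly above a node with the same state.

*Rearrangement.* This is the pumping argument behind Parikh's theorem [21]. Mark the top of $R$ and one node for each state occurring in $R$. Put $M=(s+1)^22^{s+2}$. If $R$ has more than $M$ nodes, then it has a loop of at most $M$ nodes, none of them marked.

Indeed, if a subtree without marks has a branch of $s+1$ nodes, a minimal such subtree contains the required loop. Otherwise, every subtree without marks has fewer than $2^s$ nodes. The marked nodes and their ancestors form a tree with at most $2(s+1)$ marked or branching nodes. Since $|R|>M$, this tree has $s+1$ consecutive nodes that are neither. Two of them give the loop.

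Remove such loops until at most $M$ nodes remain, and call these the *base*. The *type* of a loop consists of its state and the multiset of its node labels. We can compute a bound $\tau$ on the number of types. Reinsert all loops of each type consecutively, above the marked node with their state.

The new code is accepted and has the same nodes, so the Parikh vector is unchanged. If $d\ge1$, the state of every loop shares all of the slots $1,\dots,d$. Thus $R$ keeps its top node, and all tree edges inside $R$ still share these slots. Tree edges outside the regions are unchanged. Each pending vertex therefore occupies the same set of nodes as before, and has the same number of edges of each label. So the new structure is a candidate.

*A path of bags.* If a type has $h$ loops, give the $i$-th of them the real interval $[(i-1)/h,\,i/h]$. Give the base the interval $[0,1]$. For $\theta\in[0,1]$, let $B(\theta)$ be the union of the bags in the base, in the first and last loop of each type, and in the loops whose intervals contain $\theta$. Then
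$$|B(\theta)|\le w':=wM(4\tau+1).$$

A vertex occurring in the base, or in a first or last loop, belongs to every $B(\theta)$. The occurrences in $R$ of any other vertex lie in consecutive loops of one type. Hence the successive values of $B(\theta)$ form a path of bags in which every vertex occupies an interval. Every old bag of $R$ is contained in one of them.

Replace $R$ by this path. Reattach each tree edge leaving $R$ to a new bag containing its old end bag. For $d=0$, this proves claim 2.

*The solution graph.* Let $d\ge1$ and $R=T_c$, and fix an equation $j$. Give the $j$-stubs of a neighbour $x$ of $c$ the interval of the loop or base in which the edge $cx$ is listed. Give the stubs of $c$ the interval $[0,1]$. A stub with interval $J$ has *rate* $1/|J|$ on $J$ and rate $0$ elsewhere.

Since $I$ holds at $c$, there are equally many positive and negative stubs, say $N$. Loops of the same type have the same numbers of stubs. So at all but finitely many times the positive stubs have total rate $N$, and so do the negative stubs.

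Let $X$ be a set of positive stubs, and let $J_X$ be the union of their intervals. Integrating the rates over $J_X$ gives
$$|X|\;\le\;N\,|J_X|\;\le\;\#\{\text{negative stubs whose interval meets }J_X\}.$$
By Hall's theorem, there is a perfect matching in which matched stubs have intersecting intervals. The ends of each resulting edge lie, together with $c$, in some $B(\theta)$.

We do this for every $j$ and every region. The vertices of level $d$ cease to be pending. The subtree of any remaining pending vertex either contains a given region or avoids it, so these subtrees stay nested or disjoint. We have a $(w',d-1)$-decomposition. ∎

We can now prove the main theorem.

**Theorem 6.** *For an MSO-definable class $\mathcal P$ of patterns, the following are equivalent.*

1. *The feasibility problem of $\mathcal P$ is decidable.*
2. *For some $k$, every member of $\mathcal P$ has tree-width at most $k$ and no $k$-chain.*
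3. *The members of $\mathcal P$ have scoped decompositions of bounded width.*
4. *From $\varphi$ and $I$ one can compute $p$ with the following property. If a labelled member of $\mathcal P$ satisfies $\varphi$ and $I$, then some labelled member with the same Parikh vector satisfies $\varphi$ and has a completion of path-width at most $p$.*

*The implications $1\Rightarrow2\Leftrightarrow3$ hold without definability.*

*Proof.* Lemma 1 gives $1\Rightarrow2$, and Theorem 5 gives $2\Leftrightarrow3$. Let $\chi$ define $\mathcal P$.

For $3\Rightarrow4$, let $w$ bound the bag sizes, and apply Lemma 4 to $\varphi\wedge\chi$. A model with all constraint vertices pending has a $(w,w)$-decomposition. Use claim 1 of the lemma $w$ times, and then claim 2.

For $4\Rightarrow1$, it suffices to decide whether some completion of tree-width at most $p$ satisfies $\varphi\wedge\chi$. This is possible by Proposition 1 and Theorem 1. ∎

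**Corollary 1.** *Given $k$, $\varphi$ and $I$, the Parikh vectors of the labelled members of $\mathcal T_k$ that satisfy $\varphi$ and $I$ form an effectively semilinear set.*

*Proof.* By Proposition 2 and Theorem 5, the number $p$ is computable uniformly in $k$. The relevant completions of tree-width at most $p$ have a regular set of codes, to which we apply Parikh's theorem. ∎

The corollary extends to arbitrary semilinear conditions at constraint vertices. Attach pendant vertices representing the base and periods of one linear set, check their form in MSO, and let the equations compare their sum with the actual counts. Pendant ordinary vertices do not affect membership in $\mathcal T_k$.

**Example 2.** Turn a graph into a pattern by making every vertex a constraint vertex and subdividing every edge. Feasibility is then decidable on graphs that become forests after deleting a fixed number of vertices. Indeed, forests give patterns in $\mathcal T_2$, and a deleted vertex can be added to all bags.

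It is undecidable on outerplanar graphs. Let $F_1(s,t)$ be an edge, and let $F_{j+1}(s,t)$ consist of the edge $st$ and copies of $F_j(s,u)$ and $F_j(u,t)$. Then $F_k$ is outerplanar and has $k$ edge-disjoint paths from $s$ to $t$. Putting $k$ copies in series gives a $k$-chain.

## 7 Bounded tree-width for every labelling

Theorem 6 exchanges a model for another one. We now determine when the given model can be kept.

**Definition 5.** A *$k$-apex tree* in a pattern $P$ consists of a constraint vertex $c$ and an $N(c)$-rooted model, in $P-c$, of the complete binary tree of height $k$.

Let $I_1$ be the equation $x_1-x_2+0\cdot x_3=0$.

**Lemma 5.** *For every $p$ there is $k$ such that every pattern with a $k$-chain or a $k$-apex tree has a labelling that satisfies $I_1$ but has no completion of tree-width at most $p$.*

*Proof.* *Chains.* Direct the paths of each $L_i$ from $c_{i-1}$ to $c_i$. At constraint vertices other than $c_0$ and $c_k$, label entering edges $1$ and leaving edges $2$. Label all other edges $3$.

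A solution graph at such a vertex matches its in-neighbours with its out-neighbours. Start at the $k$ out-neighbours of $c_0$ and follow the directed edges, bypassing each constraint vertex by a matching edge. This gives $k$ disjoint paths of ordinary vertices ending next to $c_k$. Each contains a neighbour of every joint. So the completion has a $K_{k,k}$ minor, and its tree-width is at least $k$.

*Apex trees.* Put $Q=2^k$ and $F(x)=e^x-1-(e-1)x$. Then $F(0)=F(1)=0$, and $|F'|\le1$ on $[0,1]$. Give the $j$-th leaf the weight
$$\lfloor QF(j/Q)\rfloor-\lfloor QF((j-1)/Q)\rfloor\in\{-1,0,1\}.$$
The weights sum to zero. Realise each weight on one edge from $c$ to the branch set of that leaf, and label all other edges $3$. Any completion has a minor consisting of the binary tree and a perfect matching between its positive and negative leaves. This minor has maximum degree $3$.

Suppose that it has tree-width at most $p$, and put $r=3(p+1)$. For large $k$, a balanced separation gives a vertex set $X$ that contains between $Q/4$ and $2Q/3$ leaves and is left by at most $r$ edges. Because of the matching, the total weight of $X$ has absolute value at most $r$.

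Identify the $j$-th leaf with $[(j-1)/Q,\,j/Q]$, and let $\xi$ be the indicator function of the leaves in $X$. Almost everywhere, $\xi$ is a signed sum of at most $r+1$ indicators of dyadic intervals: one for each cut tree edge, and possibly $[0,1]$. The weight of each such interval $J$ differs from $Q\int_JF'$ by less than one. Hence
$$\Bigl|\int_0^1\xi F'\Bigr|\le\frac{2r+1}{Q}.$$

If this happens for infinitely many $k$, pass to a subsequence on which the signs are constant and each interval is constant or has length tending to zero. In the limit we obtain a finite union $Y$ of dyadic intervals with $1/4\le|Y|\le2/3$ and $\int_YF'=0$.

This integral equals $\sum\pm e^{q}-(e-1)|Y|$, where $q$ ranges over the ends of the maximal intervals of $Y$. All these ends are rational, and at least one lies strictly between $0$ and $1$. This contradicts the transcendence of $e$. ∎

For the upper bound we split a labelling into fractional parts, each of which satisfies all the equations. For a function $a$ from edges to $\mathbb R^m$, write $a(c)$ for its sum over the edges at $c$. Call $a$ *balanced* if $a(c)=0$ at every constraint vertex.

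A *gap* in a sequence of disjoint edge sets is a position between two consecutive sets, or at either end. A vertex *crosses* a gap if it has edges on both sides.

**Lemma 6.** *For all $k,m,p,r,d$ there is $g$ with the following property. Let the edge set $E$ of a pattern without a $k$-chain be partitioned into a sequence of sets, called atoms. Let $R$ be a set of at most $r$ constraint vertices. Suppose that each gap is crossed by at most $p$ vertices, of which at most $d$ are constraint vertices outside $R$.*

*Let $a:E\to\mathbb R^m$ satisfy $a(c)=0$ at all constraint vertices outside $R$. Let $\mu:E\to\mathbb R$ and $\alpha\in[0,1]$. Then there is $y:E\to[0,1]$ such that:*

1. *$(ya)(c)=\alpha\,a(c)$ at every constraint vertex, and $\sum y\mu=\alpha\sum\mu$;*
2. *at most $g$ atoms contain an edge with $0<y<1$;*
3. *at most $g$ vertices have two incident edges on which $y$ differs.*

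*Proof.* We use induction on $d$, for all $r$ at once. We first partition $E$ into a sequence of *blocks* $F_1,\dots,F_q$. Apart from $R$, each gap between blocks will be crossed only by ordinary vertices, at most $kp^{k+1}$ of them. For $d=0$, the atoms serve as blocks.

*Blocks for $d>0$.* For a gap $\gamma$ between atoms, let $\Sigma(\gamma)$ be the set of constraint vertices outside $R$ that cross it. Let $\gamma_0$ be the first gap. Let $\gamma_{j+1}$ be the first gap after $\gamma_j$ with $\Sigma(\gamma_{j+1})\cap\Sigma(\gamma_j)=\emptyset$. This sequence ends at the last gap. Each vertex crosses an interval of gaps, so the sets $\Sigma(\gamma_j)$ are pairwise disjoint.

Consider each complete *window* $\gamma_{ik},\dots,\gamma_{(i+1)k}$. Let $V^-$ and $V^+$ be the sets of vertices outside $R$ that have an edge before the window and after it, respectively. For each of its $k+1$ chosen gaps, the vertices crossing that gap meet all paths from $V^-$ to $V^+$. Lemma 2, applied with $R$ deleted, gives a set $Z_i$ of fewer than $kp^{k+1}$ ordinary vertices that separates $V^-$ from $V^+$.

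Delete $R\cup Z_i$, and take the components that meet $V^-$. Let $E_i\subseteq E$ consist of the edges before the window and the edges with an end in these components. No edge after the window belongs to $E_i$, so $E_i\subseteq E_{i+1}$. Only vertices of $R\cup Z_i$ have edges both inside and outside $E_i$. The blocks are the successive differences of $\emptyset\subseteq E_0\subseteq E_1\subseteq\dots\subseteq E$.

Each block lies between some $\gamma_j$ and $\gamma_{j'}$ with $j'-j\le2k$. Put $R'=R\cup\Sigma(\gamma_j)\cup\dots\cup\Sigma(\gamma_{j'})$. By the greedy choice, every non-empty $\Sigma(\gamma)$ in this range meets $R'$. So the block, with the atoms restricted to it and with the set $R'$, satisfies the hypothesis for $d-1$ and $r+(2k+1)p$.

*Splitting.* Represent $F_i$ by the real interval $[i-1,i]$. Spread uniformly over it the contribution of $F_i$ to $\sum\mu$, and to each coordinate of $a(c)$ for $c\in R$. Taking positive and negative parts gives at most $\ell=2(rm+1)$ measures. Let $\alpha_i$ be the length of the part of $[i-1,i]$ covered by the set from Theorem 4.

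At most $2\ell$ of the $\alpha_i$ lie strictly between $0$ and $1$. For all but $4\ell$ indices $i$, we have $\alpha_i=\alpha_{i+1}\in\{0,1\}$.

Put $y=\alpha_i$ on $F_i$ if $\alpha_i\in\{0,1\}$ or $d=0$. On each other block, obtain $y$ by induction with the fraction $\alpha_i$. Claim 1 holds for $\mu$ and for $R$ by the choice of the $\alpha_i$. Any other constraint vertex $c$ has all its edges in one block, so $(ya)(c)=\alpha_ia(c)=0$.

Claim 2 follows because at most $2\ell$ blocks are fractional. A vertex counted in claim 3 lies in $R$, or crosses one of the $4\ell$ exceptional gaps, or is counted inside a fractional block. This bounds $g$. ∎

**Lemma 7.** *For all $k,m$ there is $s$ with the following property. Let $P\in\mathcal T_k$ have no $k$-apex tree and no isolated vertex. Let $a:E(P)\to\mathbb R^m$ be balanced, and let $W$ be a vertex set. Then there are a set $Z$ of at most $s$ vertices and functions $y_i:E(P)\to[0,1]$ with sum $1$ such that:*

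1. *every $y_ia$ is balanced;*
2. *the subgraphs $P_i$ formed by the edges with $y_i>0$ pairwise share only vertices of $Z$;*
3. *each $P_i$ contains at most $|W|/2$ vertices of $W\setminus Z$.*

*Proof.* Choose a set $S$ of at most $k+1$ vertices such that every component of $P-S$ contains at most half of $W$.

*Growing a flat set.* Let $U$ be $p$-flat. For each component $D$ of $P-U$, choose at most one constraint vertex $c\in U$. Since there is no $k$-apex tree, Theorem 3 gives a $2^{k+2}$-flat set $U_D$ of the graph $D$ that contains $N(c)\cap D$. The union of $U$ and all the $U_D$ is $(p+2^{k+2})$-flat. To see this, take a bag $B\supseteq N(D)$ and insert after it the bags for $U_D$, each enlarged by $B$.

Each component of $P-U$ has at most $p$ neighbours. So $p$ repetitions of this step absorb all neighbours of the constraint vertices of the original set $U$.

Starting with $U_0=S$, we obtain $U_0\subseteq\dots\subseteq U_k$, where $U_{i+1}$ contains all neighbours of the constraint vertices in $U_i$. All these sets are $p$-flat for some $p$ depending only on $k$.

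Let $D$ be a component of $P-U_k$, and let $D_i$ be the component of $P-U_i$ containing it. Each $N(D_i)$ has at most $p$ vertices and meets every path from $S$ to $N[D]$. A constraint vertex of $N(D_i)$ has all its neighbours in $U_{i+1}$, so it lies in no later $N(D_j)$. By Lemma 2, a set $Z_D$ of fewer than $kp^{k+1}$ ordinary vertices meets all paths from $S$ to $N[D]$.

*Halving.* Take as atoms the single edges of $P[U_k]$ and, for each component $D$ of $P-U_k$, the set of edges meeting $D$. Order them along the path-decomposition of $P[U_k]$. Each gap is then crossed by at most $p$ vertices.

Define $\mu$ by letting each vertex of $W$ place one unit on one of its edges. Apply Lemma 6 with $R=\emptyset$, $d=p$ and $\alpha=1/2$, obtaining $y$. Call an atom *fractional* if it contains an edge with $0<y<1$.

Let $Z'$ be the union of the sets $Z_D$ over the components $D$ whose atoms are fractional. Let $Z$ consist of $Z'$, the ends of the fractional edges of $P[U_k]$, and the vertices counted in claim 3 of Lemma 6. Its size is bounded in terms of $k$ and $m$.

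For each component $Q$ of $P-Z'$ that avoids $S$, let one of the $y_i$ be the indicator of the edges meeting $Q$. Let $E'$ be the set of the remaining edges. The last two functions are $y$ and $1-y$ on $E'$, extended by zero.

Since $Z'$ has no constraint vertex, all edges at a constraint vertex meet the same $Q$ or all lie in $E'$. This proves claim 1.

A vertex of a component $Q$ belongs only to the corresponding $P_i$. Also, $Q$ contains at most half of $W$, because it avoids $S$. Now let $v$ lie outside $Z$ and outside all the components $Q$. Its edges lie in $E'$, and $y$ is constant on them. The constant is $0$ or $1$. Otherwise $v\in N[D]$ for some $D$ with a fractional atom, and then the component of $v$ in $P-Z'$ would avoid $S$.

So $v$ belongs to exactly one of the last two subgraphs, which proves claim 2. Claim 3 for these two subgraphs follows from $\sum y\mu=\sum(1-y)\mu=|W|/2$. ∎

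**Theorem 7.** *For any class $\mathcal P$ of patterns, the following are equivalent.*

1. *For every $m$ there is $p$ such that, for every instance $I$ with $m$ equations, each labelled member of $\mathcal P$ satisfying $I$ has a completion of tree-width at most $p$.*
2. *Such a bound exists for the single instance $I_1$.*
3. *For some $k$, every member of $\mathcal P$ has tree-width at most $k$, no $k$-chain and no $k$-apex tree.*

*Proof.* The implication $1\Rightarrow2$ is trivial. A completion contains its pattern, so Lemma 5 gives $2\Rightarrow3$.

For $3\Rightarrow1$, let $a(e)$ be the column of $A$ indexed by the label of $e$. Attach to every constraint vertex a pendant ordinary vertex by an edge of value $-\vec b$. This preserves condition 3 and makes $a$ balanced. Isolated vertices can be given bags of their own. Take $s$ from Lemma 7.

We prove the following claim by induction on the number of vertices, using the separator recursion of [23]. Consider any subgraph without isolated vertices, any balanced function $a$ on it, and any set $W$ of at most $2s+2$ of its vertices. Then it has a tree-decomposition with bags of size at most $3s+2$, one of which contains $W$. Moreover, the constant $1$ is a sum of non-negative functions $z$ on its edges, each supported inside one bag and each with $za$ balanced.

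If there are at most $3s+2$ vertices, use a single bag. Otherwise, enlarge $W$ to size $2s+2$ and apply Lemma 7. The set $W_i=V(P_i)\cap(W\cup Z)$ has at most $2s+1$ elements, so $P_i$ misses a vertex of $W$. Apply induction to $P_i$, $y_ia$ and $W_i$. Join the bags containing the sets $W_i$ to a new bag $W\cup Z$, and multiply the functions obtained for $P_i$ by $y_i$. This proves the claim.

Now fix a constraint vertex $c$ and an equation $j$. For each function $z$, give the $j$-stubs of a neighbour $x$ the mass $z(cx)$. Since $za$ is balanced, the positive and negative masses are equal. They can therefore be matched fractionally inside one bag.

Summing over $z$ gives a fractional perfect matching of the stubs. As the stubs form a bipartite graph, its support contains a perfect matching. Every edge of the resulting solution graphs lies in a bag. Contracting the pendant edges gives a completion of tree-width at most $3s+1$. ∎

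**Corollary 2.** *Let $\mathcal C$ be a class of graphs. Form patterns by adding to each member one constraint vertex adjacent to all its vertices. These patterns satisfy the conditions of Theorem 7 if and only if $\mathcal C$ has bounded path-width.*

*Proof.* There are no chains, and an apex tree is a binary tree minor of the original graph. Complete binary trees have unbounded path-width. Conversely, excluding one bounds the path-width, by Theorem 3 with $Y=V(G)$. ∎

## 8 Automata with integer counters

Consider automata whose accepting runs have behaviour graphs of tree-width at most $t$, with one vertex per step and with consecutive steps adjacent. Suppose that these graphs are defined by an MSO sentence computable from the automaton. Examples are pushdown automata, and multi-stack automata with a bounded number of contexts or phases [19]. Edge directions can be stored in labels, using a proper vertex colouring.

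Add $d$ counters ranging over $\mathbb Z$, initially zero. A step adds constants to the counters and may then test some of them for zero. We assume that the last step tests them all.

Cutting a run after every test of a counter divides it into the *lifespans* of that counter. The *pattern of the run* consists of its behaviour graph and one constraint vertex for each lifespan, adjacent to the steps in it. Label each new edge with the amount $a$ that the step adds to the counter. All tests succeed exactly when the labelling satisfies the single equation $\sum_a a\,x_a=0$.

**Corollary 3.** *Given such an automaton, the bound $t$, a number $k\ge2$ and an MSO sentence $\varphi$, one can decide whether some accepting run satisfies $\varphi$ and has no $k$-chain in its pattern. The Parikh image of these runs is effectively semilinear.*

*Proof.* Take a decomposition of the behaviour graph, and add to each bag the lifespans of its steps. Lifespans are connected, so this is a tree-decomposition of the pattern, with bags of size at most $(d+1)(t+1)$.

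Apart from the success of the tests, the labelled patterns of accepting runs are MSO-definable. So is the absence of a $k$-chain. Apply Corollary 1 with parameter $\max(k,(d+1)(t+1))$. ∎

The corollary bounds neither the number of tests nor the order in which counters are tested, and every run is covered once $k$ is large enough. By Lemma 1, any set of run patterns with a decidable feasibility problem is already covered by some fixed $k$.

A bounded number of tests, as in Parikh automata, leaves too few constraint vertices for a long chain. With nested zero tests [8] and no other storage, the lifespans are nested or disjoint, so the natural path-decomposition is scoped. These patterns exclude a chain by Theorem 5, and an apex tree because their path-width is bounded. By Theorem 7, *every* run then has a completion of bounded tree-width.

Nested words, in contrast, have unbounded path-width. By Corollary 2, no such bound holds for all runs with a stack and one counter, even if the counter is tested only at the end. There the exchange of models in Theorem 6 cannot be avoided.

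## 9 Conclusion

For MSO-definable classes of patterns, the combination of behaviour graphs and solution graphs proposed in [4] yields a decision procedure whenever the feasibility problem has one. Large tree-width and long chains are the only obstructions. If every model is to be completed as it stands, apex trees are the only further obstruction.

We have not addressed complexity. The bound in Theorem 5 is doubly exponential, and we do not know its true order. The bound in Theorem 6 passes through translations of MSO into automata and, unlike the bound $2n$ of [4], depends on the coefficients. It would be interesting to remove this dependence. A further question is whether a similar dichotomy holds for dense classes of bounded clique-width, when constraints count labelled neighbours instead of labelled edges.
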